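# When is the upper level needed? An exact test for strong convergence of split Tseng and CQ iterations with positivity constraints and rank-two kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabie, Olona and Ali test their Tseng method for bilevel split variational inequalities on a problem in $L^2[0,1]$. Up to sign and norm bounds, its lower level is the system $x\ge0$, $Tx\ge0$. We ask for which operators $T$ the upper-level step is needed for strong convergence, and answer this for every $T$ of rank at most two. The step sizes are confined to fixed compact ranges. When the upper-level and inertial terms are summable, the method is a relaxed CQ iteration with summable errors. That iteration fails to converge in norm from some starting point exactly when $T$ has a certain degenerate sign pattern and an explicit integral is finite. Real analytic kernels of rank at most two never fail. The smooth kernel $(s-t)\exp(-s^{-q}-t^{-p})$, with $p,q\ge0$, fails exactly when $q>2p$.

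**Keywords:** bilevel split variational inequality, Tseng's method, CQ algorithm, positive cone, norm convergence

**MSC Classification:** 47H09, 47J25, 65K15, 46B42

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $T:H_1\to H_2$ be bounded and linear. For a closed convex set $C$ and an operator $B$, write $VI(C,B)$ for the set of $x\in C$ such that $\langle Bx,y-x\rangle\ge0$ for all $y\in C$. The split variational inequality problem of Censor, Gibali and Reich [2] is to find
$$x\in VI(C,B)\quad\text{with}\quad Tx\in VI(Q,A).\tag{1}$$
Its bilevel version selects one solution of (1) by means of a strongly monotone operator $F$.

Anh et al. [3] treated the bilevel problem with subgradient extragradient steps, and Huy et al. [4] with Tseng steps [5]. Rabie, Olona and Ali [1] added inertia and replaced $C$ and $Q$ by half-spaces. In these methods an upper-level step $-\alpha_nF$ with $\sum\alpha_n=\infty$ both selects a solution and forces convergence in norm.

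The infinite-dimensional example of [1] takes $H_1=H_2=L^2[0,1]$, $Ax=Bx=\max\{x,0\}$, $F=2I$, and an integral operator $T$ with an arbitrary continuous kernel. After replacing $x$ by $-x$, its lower level consists of norm bounds together with
$$x\ge0,\qquad Tx\ge0.\tag{2}$$
Since the kernel is left free, one may ask:

> *For which kernels does the method still converge in norm when the upper-level step is removed, or made summable?*

We show that this is a question about a relaxed form of Byrne's CQ algorithm [6] for (2).

For general convex sets, the CQ algorithm need not converge in norm. Xu [8] deduced this from Hundal's example [7] for alternating projections. Hundal's example and its recent descendants [9, 10] use a cone constructed for the purpose, so they do not decide the matter for a prescribed problem such as (2).

For the positive cone, the closest work concerns finitely many linear equations. Bauschke and Borwein [11] proved norm convergence of alternating projections with a hyperplane and conjectured it for every finite codimension. Further sufficient conditions were given by Borwein, Sims and Tam [12] and by Battistoni and Miglierina [13]. We do not address that conjecture. System (2) can contain a continuum of inequalities even in rank two, and we know of no earlier necessary and sufficient condition for it.

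Our contributions are as follows. They hold for step sizes in the compact ranges of Section 3.

1. For every $T$ of rank at most two, Theorem 14 decides whether all relaxed CQ orbits for (2) converge in norm. It assumes no regularity of the kernel, and the answer is independent of the step sizes.
2. Corollary 15 transfers the test to the method of [1] on its own example, with the half-space projections included. Its negative part requires the total inertial displacement to be small.
3. Failure occurs with elementary data. For the kernel $e^{-1/s}(s-t)$ and the starting point $(r-t)^+$ with $r$ small, the iterates tend weakly to the unique solution $0$ while keeping almost all of their norm.

The rank-one case, in which failure is impossible, is a mild variant of the hyperplane theorem of [11]. The idea of an orbit that follows a weakly null curve with little loss of norm is Hundal's. Here the operator determines the curve. We compute the loss along it and prove that no other starting point needs to be examined.

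Section 2 defines the test and Section 3 states the algorithms. Section 4 contains the convergence analysis, Section 5 evaluates the test on examples, and Section 6 concludes.

## 2 Preliminaries

From now on, $H_1$ and $H_2$ are real $L^2$ spaces over $\sigma$-finite measure spaces, and $T\ne0$. Inequalities between functions hold almost everywhere. We write $x^\pm=\max\{\pm x,0\}$ and
$$\Gamma=\{x\in H_1:x\ge0,\ Tx\ge0\}.$$

An operator of rank two can be written, in many ways, as
$$Tx=\langle a_1,x\rangle b_1-\langle a_2,x\rangle b_2,\tag{3}$$
where $a_1,a_2\in H_1$ are linearly independent, as are $b_1,b_2\in H_2$.

**Definition 1.** Suppose that $a_2\ge0$ and $b_1\ge0$ in (3). Put $t=a_2/a_1$ on $\{a_1>0\}$ and $s=b_1/b_2$ on $\{b_2>0\}$. Define finite measures on $[0,\infty)$ by
$$\mu(E)=\int_{\{a_1>0,\ t\in E\}}a_1^2,\qquad \nu(E)=\int_{\{b_2>0,\ s\in E\}}b_2^2 .$$
We call (3) a *corner representation* if
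$$\mu\{0\}=\nu\{0\}=0,\qquad \mu(0,r)>0\ \text{ and }\ \nu(0,r)>0\ \text{ for all }r>0 .$$

Where $s$ and $t$ are defined, the kernel of $T$ equals $a_1b_2(s-t)$. The corner is the point $s=t=0$.

**Definition 2.** Given a corner representation, put, for $r>0$ and $k=1,2$,
$$M_k(r)=\int_{[0,r]}(r-t)^k\,d\mu(t),\qquad N_k(r)=\int_{[0,r]}(r-s)^k\,d\nu(s),$$
$$\Delta_\mu=\frac{M_2}{M_1},\qquad \Delta_\nu=\frac{N_2}{N_1},\qquad \sigma(r)=r-\Delta_\mu(r)=\frac{\int t(r-t)^+d\mu(t)}{M_1(r)}.$$
The last three functions are continuous, and their values at $r$ lie in $(0,r)$. The *loss integral* is
$$J=\int_0^1j(r)\,dr,\qquad j(r)=\frac{\Delta_\nu(\sigma(r))}{\Delta_\mu(r)\,\bigl[\Delta_\mu(r)+\Delta_\nu(\sigma(r))\bigr]}.\tag{4}$$

The next lemma is the reason why no regularity of the measures is needed.

**Lemma 1.** *As $r\to0$, we have $N_1(r)=o(\Delta_\nu(r))$, and hence $N_1(r)=o(r)$. For each fixed $c>0$,*
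$$N_k(r')/N_k(r)\to1\quad(k=1,2),\qquad\text{uniformly for }|r'-r|\le cN_1(r).$$
*The same statements hold for $M_1,M_2,\Delta_\mu$.*

*Proof.* By Cauchy–Schwarz, $N_1(r)^2\le\nu[0,r]N_2(r)$. Since $\nu[0,r]\to0$, the first claim follows. In particular $0<r'<2r$ for small $r$.

On $(0,2r]$ the function $N_1$ has Lipschitz constant $\nu[0,2r]=o(1)$, which settles $k=1$. Since $N_2'=2N_1$, we then get $|N_2(r')-N_2(r)|=O(N_1(r)^2)=o(N_2(r))$. ∎

## 3 The Algorithms

**Assumption 2.** Numbers $0<\underline\gamma\le\bar\gamma<2/\|T\|^2$ and $0<\underline\theta\le1$ are fixed. The parameters satisfy $\gamma_n\in[\underline\gamma,\bar\gamma]$ and $\theta_n\in[\underline\theta,1]$.

**Algorithm 3 (relaxed CQ iteration).** Choose $x_0\in H_1$.

*Step 1.* Put $D_n=\gamma_nT^*(Tx_n)^-$ and $v_n=x_n+D_n$.

*Step 2.* Put $x_{n+1}=v_n+\theta_nv_n^-$.

We write $x_{n+1}=U_nx_n$ and call $(x_n)$ an *orbit*. The maps $U_n$ are positively homogeneous, and
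$$x_{n+1}^+=v_n^+,\qquad x_{n+1}^-=(1-\theta_n)v_n^- .$$
The choice $\theta_n=1$ gives the CQ algorithm for (2).

We next write out the method of [1] on Example 1 of that paper, after the change of sign. Let $H_1=H_2=L^2[0,1]$ and $Au=Bu=-u^-$. Let $C=Q=\{h\le0\}$, where $h(u)=(\|\phi u\|^2-1)/3$ and $\phi\in L^\infty$. Define the half-space Tseng step by
$$\mathcal T_\lambda(u)=y-\lambda(Ay-Au),\qquad y=P_{Q(u)}(u-\lambda Au),$$
where $Q(u)=\{y:h(u)+\langle h'(u),y-u\rangle\le0\}$ contains $Q$.

**Algorithm 4 ([1, Algorithm 7]).** Choose $x_{-1},x_0$. Let $\lambda_n,\lambda_n'$ lie in a fixed compact subset of $(0,1)$, let $\tau_n$ lie in a fixed compact subset of $(0,1/\|T\|^2]$, and let $0\le\alpha_n<1/2$.

*Step 1.* Put $w_n=x_n+\vartheta_n(x_n-x_{n-1})$, where $\|w_n-x_n\|\le\epsilon_n$.

*Step 2.* Put $\bar v_n=w_n+\tau_nT^*(\mathcal T_{\lambda_n}(Tw_n)-Tw_n)$.

*Step 3.* Put $t_n=\mathcal T_{\lambda'_n}(\bar v_n)$ and $x_{n+1}=(1-2\alpha_n)t_n$.

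**Remark 1.** The last step is printed in [1] with $+\alpha_nF$. We use $-\alpha_nF$, as the analysis there does. The self-adaptive steps of [1] are nonincreasing and have a positive lower bound independent of the starting points. They therefore meet our requirement when their initial values are below $1$. The bound on $\tau_n$ is a restriction of ours. We do not use the convergence theorem of [1].

**Lemma 5.** *In Algorithm 4, suppose that $\sum(\alpha_n+\epsilon_n)<\infty$. Define $U_n$ by $\gamma_n=\tau_n\lambda_n(1-\lambda_n)$ and $\theta_n=\lambda'_n(1-\lambda'_n)$, which satisfy Assumption 2. Then:*

*(a) $\sum\|x_{n+1}-U_nx_n\|<\infty$.*

*(b) There is $R_1>0$, depending only on $T$ and $\phi$, such that $\|x_0\|+\sum\epsilon_n\le R_1$ implies $x_{n+1}=(1-2\alpha_n)U_nw_n$ for all $n$.*

*Proof.* The map $u\mapsto-u^-$ is firmly nonexpansive. Hence both steps of Algorithm 3 are nonexpansive, and so is $U_n$.

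The set $Q$ contains a closed ball of some radius $R_0>0$ about $0$. In a Tseng step, put $d=u-\lambda Au-y$ and $z=\mathcal T_\lambda(u)$. The projection inequality gives $\langle d,y\rangle\ge R_0\|d\|$. Also $u-z=d+\lambda Ay$, $\langle Ay,y\rangle\ge0$ and $\|z-y\|\le\|u-y\|$. Therefore
$$\|u\|^2-\|z\|^2=\|u-y\|^2-\|z-y\|^2+2\langle u-z,y\rangle\ge2R_0\|d\|.$$
Without the projection, the step would return $u+\lambda(1-\lambda)u^-$. The point $z$ differs from this by at most $2\|d\|$.

Let $d_n,d_n'$ be the vectors $d$ in Steps 2 and 3. With $u=Tw_n$ and $z=\mathcal T_{\lambda_n}(u)$,
$$\|\bar v_n\|^2=\|w_n\|^2+\tau_n\bigl(\|z\|^2-\|u\|^2-\|z-u\|^2\bigr)+\tau_n^2\|T^*(z-u)\|^2\le\|w_n\|^2-2R_0\tau_n\|d_n\|.$$
Consequently
$$\|x_{n+1}\|^2\le\|t_n\|^2\le(\|x_n\|+\epsilon_n)^2-2R_0\bigl(\tau_n\|d_n\|+\|d_n'\|\bigr).$$
Thus $x_n,w_n,\bar v_n,t_n$ have norm at most $\|x_0\|+\sum\epsilon_k$, and $\sum(\|d_n\|+\|d_n'\|)<\infty$. Part (a) follows from
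$$\|x_{n+1}-U_nx_n\|\le2\alpha_n\|t_n\|+2\tau_n\|T\|\|d_n\|+2\|d_n'\|+\epsilon_n .$$

If $\|u\|\le R_0$, then $\|u+\lambda u^-\|\le R_0$ and $d=0$. Hence (b) holds with $R_1=R_0/\max\{1,\|T\|\}$. ∎

## 4 Convergence Analysis

Assumption 2 is in force throughout. We call a point *bad* if some orbit starting there does not converge in norm.

**Lemma 6.** *Every orbit converges weakly to some $x^*\in\Gamma$, and*
$$\sum_n\bigl(\|(Tx_n)^-\|^2+\|D_n\|^2+\|x_n^-\|^2\bigr)<\infty.\tag{5}$$
*If the orbit does not converge in norm and $\|z_m-x_m\|\to0$, then $z_m$ is bad for all large $m$.*

*Proof.* For $z\in\Gamma$, expanding the squares gives
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\gamma_n(2-\gamma_n\|T\|^2)\|(Tx_n)^-\|^2-\theta_n(2-\theta_n)\|v_n^-\|^2.$$
Since $0\in\Gamma$, this proves (5), so all weak cluster points lie in $\Gamma$. A sequence that is Fejér monotone with respect to a set containing all its weak cluster points converges weakly [14, Theorem 5.5].

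Suppose that $\ell=\lim\|x_n-x^*\|>0$ and $e=\|z_m-x_m\|<\ell/2$. Start at $z_m$ and apply $U_m,U_{m+1},\dots$. The new orbit stays within $e$ of the old one, so its weak limit is within $e$ of $x^*$. Its distance from that weak limit is therefore always at least $\ell-2e>0$. ∎

**Lemma 7.** *Let $T$ have finite rank. Suppose that for every $\varepsilon>0$ there is $g\ge0$ in $H_1$ with $\limsup\|(x_n-g)^+\|\le\varepsilon$. Then the orbit converges in norm.*

*Proof.* Write $x_n=x_0+f_n+Z_n$, where $f_n=\sum_{k<n}D_k$ and $Z_n=\sum_{k<n}\theta_kv_k^-$. Let $E=\{x^*>0\}$.

Since $Tx^*\ge0$, we have $\langle f_n,x^*\rangle\ge0$. Hence $\langle Z_n,x^*\rangle$ is bounded, and then so is $\langle|f_n|,x^*\rangle$. The map $f\mapsto\langle|f|,x^*\rangle$ is a norm on the finite-dimensional space $1_E\operatorname{ran}T^*$. Thus $(1_Ef_n)$ is relatively compact. The increasing sequence $(1_EZ_n)$ is then bounded in $L^2$, so it converges. It follows that $1_Ex_n\to x^*$ in norm.

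Outside $E$, use $x_n^+=\min\{x_n^+,g\}+(x_n-g)^+$ and
$$\|1_{E^c}\min\{x_n^+,g\}\|^2\le\langle x_n^+,1_{E^c}g\rangle\to0 .$$
As $x_n^-\to0$, we obtain $\limsup\|1_{E^c}x_n\|\le\varepsilon$ for every $\varepsilon$. ∎

**Lemma 8.** *Let $T$ have finite rank. Suppose that $D_n=\xi_na+e_n$, where $a\in H_1$, $\xi_n\in\mathbb R$ and $\sum\langle|e_n|,x_n^+\rangle<\infty$. Then the orbit converges in norm. In particular, an operator of rank one has no bad points.*

*Proof.* We have
$$\xi_n\langle a,x_n^+\rangle=-\gamma_n\|(Tx_n)^-\|^2+\langle D_n,x_n^-\rangle-\langle e_n,x_n^+\rangle .$$
By (5), the numbers
$$c_n=2|\xi_n\langle a,x_n^+\rangle|+2\langle|e_n|,x_n^+\rangle+\|D_n\|^2$$
are therefore summable. Given $\varepsilon>0$, fix $m$ with $\sum_{n\ge m}c_n<\varepsilon$. For $R>0$ define
$$g_\kappa=1_{\{a=0\}}x_m^++\kappa a^++(R-\kappa)a^-,\qquad \Psi(x)=\min_{0\le\kappa\le R}\|(x-g_\kappa)^+\|^2 .$$
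Taking $\kappa=R/2$ and using dominated convergence, we can fix $R$ so that $\Psi(x_m)<\varepsilon$.

Let $\kappa$ attain the minimum for $x_n$ and put $z=(x_n-g_\kappa)^+$, so that $0\le z\le x_n^+$. The derivative in $\kappa$ of the minimized expression is $-2\langle a,z\rangle$.

- If $\langle a,z\rangle>0$, then $\kappa=R$. Hence $z=x_n^+$ on $\{a<0\}$, and $\langle a,z\rangle\le\langle a,x_n^+\rangle$.
- If $\langle a,z\rangle<0$, then $\kappa=0$. Hence $z=x_n^+$ on $\{a>0\}$, and $\langle a,z\rangle\ge\langle a,x_n^+\rangle$.

In all cases $|\langle a,z\rangle|\le|\langle a,x_n^+\rangle|$. Since $g_\kappa\ge0$, we also have $(x_{n+1}-g_\kappa)^+=(v_n-g_\kappa)^+\le|z+D_n|$. Therefore $\Psi(x_{n+1})\le\Psi(x_n)+c_n$.

It follows that $\|(x_n-x_m^+-R|a|)^+\|^2<2\varepsilon$ for all $n\ge m$, and Lemma 7 applies. ∎

For a representation (3) and $y\in\mathbb R^2$, put $Ly=y_1a_1-y_2a_2$. Introduce the convex cone
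$$\mathcal B=\{(\langle b_1,g\rangle,\langle b_2,g\rangle):g\in H_2,\ g\ge0\}.$$
If $y$ corresponds to $g$ in this way, then $Ly=T^*g$. Define $S_n\in\mathbb R^2$ by $LS_n=\sum_{k<n}D_k$. For $m\le n$ we have $S_n-S_m\in\mathcal B$ and
$$L(S_n-S_m)\le x_n-x_m,\tag{6}$$
$$x_n^+\le x_0^++\max_{0\le k\le n}L(S_n-S_k).\tag{7}$$
Inequality (6) follows from $x_{n+1}\ge x_n+D_n$. Inequality (7) follows by induction from $x_{n+1}^+\le(x_n^++D_n)^+$, as for Lindley's recursion [15].

**Lemma 9.** *If $T$ has rank two and a bad point exists, then $T$ has a corner representation.*

*Proof.* Fix an orbit that does not converge in norm. We first claim that
$$\text{no }y\in\mathcal B\setminus\{0\}\text{ satisfies }Ly\le0.\tag{8}$$
Otherwise $f=-T^*g$ is nonnegative and nonzero for some $g\ge0$. Then
$$0\le\langle f,x_n^+\rangle\le\|g\|\,\|(Tx_n)^-\|+\|f\|\,\|x_n^-\|,$$
so $\langle f,x_n^+\rangle$ is square summable. Extend $f$ to a basis $a,f$ of $\operatorname{ran}T^*$ and write $D_n=\xi_na+\xi_n'f$. By (5), $(\xi_n')$ is square summable. Lemma 8 with $e_n=\xi_n'f$ gives norm convergence, a contradiction. This proves (8).

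By (7) and Lemma 7, $(S_n)$ is unbounded. Along a subsequence, $|S_n|\to\infty$ and $S_n/|S_n|\to e\in\overline{\mathcal B}$. Inequality (6) gives $Le\le0$, so $e\notin\mathcal B$. By separation, some nonzero linear functional is nonnegative on $\mathcal B$ and vanishes at $e$.

We may apply an invertible matrix to $(b_1,b_2)$ and its inverse transpose to $(a_1,-a_2)$ without changing $T$. In this way we arrange that $e=(0,1)$ and $\mathcal B\subset\{y_1\ge0\}$. Then $a_2\ge0$ and $b_1\ge0$. It remains to exclude four possibilities.

- If $\nu\{0\}>0$, the function $g=b_2^+1_{\{b_1=0\}}$ shows that $e\in\mathcal B$, which is false.
- If $\nu[0,r)=0$ for some $r>0$, then $b_1\ge rb_2$. This contradicts $e\in\overline{\mathcal B}$.
- If $\mu[0,r)=0$ for some $r>0$, then $L(\bar s,1)\le0$ for all $\bar s\in[0,r]$. By the previous item, a multiple of $g=b_2^+1_{\{b_1<rb_2\}}$ produces such a point $(\bar s,1)$ in $\mathcal B$. This contradicts (8).
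- If $\mu\{0\}>0$, let $y=S_n-S_m$ with $m\le n$. Inequality (6) on $\{a_1>0,\ a_2=0\}$ bounds $y_1\ge0$ from above, uniformly in $m,n$. Pairing (6) with $a_2$ then bounds $y_2$ from below. By (7), $x_n^+\le x_0^++c(|a_1|+a_2)$ for a constant $c$. Lemma 7 gives norm convergence, a contradiction. ∎

For Lemmas 10–13 we fix a corner representation. On $\{a_1=a_2=0\}$ every orbit converges in norm to $x_0^+$, and its values there do not affect the rest. We therefore discard this set. Then
$$\Gamma=\{0\}.\tag{9}$$
Indeed, let $x\in\Gamma$. Since $Tx\ge0$, we have $s\langle a_1,x\rangle\ge\langle a_2,x\rangle\ge0$ for arbitrarily small $s>0$. Hence $\langle a_2,x\rangle=0$ and $\langle a_1,x\rangle\ge0$. So $x$ is supported in $\{a_2=0\}$. On that set $a_1<0$, because $\mu\{0\}=0$, and thus $x=0$.

For $0<\rho\le1$ put $G_\rho=\{a_2<\rho a_1\}$. In Lemmas 10–12, $X\simeq Y$ means that $X/Y\to1$ as $\rho\to0$. This relation and the symbols $O$ and $o$ are uniform in $n$, in the starting point and in the parameters allowed by Assumption 2.

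**Lemma 10.** *Let $\rho$ be small enough, and let $x_0\ge0$ be nonzero and supported in $G_\rho$. Then every $x_n^+$ is nonzero and supported in $G_\rho$. Put*
$$m_n=\langle a_1,x_n^+\rangle,\qquad \sigma_n=\langle a_2,x_n^+\rangle/m_n\in(0,\rho).$$
*There are numbers $\eta_n>0$ and $\delta_n\in(0,\sigma_n)$ such that*
$$D_n=\eta_n\bigl((\sigma_n-\delta_n)a_1-a_2\bigr),\qquad \eta_n\simeq\gamma_nm_nN_1(\sigma_n),\qquad\delta_n\simeq\Delta_\nu(\sigma_n).\tag{10}$$

*Proof.* Put $\omega_n=m_nN_1(\sigma_n)$ and $\Lambda=4\bar\gamma(\|a_1\|+\|a_2\|)/\underline\theta$. Our induction hypothesis is that $x_n^+$ is nonzero and supported in $G_\rho$, and that
$$\|x_n^-\|\le\Lambda\omega_n .$$
It holds for $n=0$. If it holds for $n$, then
$$\langle a_1,x_n\rangle=m_n+O(\omega_n),\qquad\langle a_2,x_n\rangle=m_n\sigma_n+O(\omega_n).$$
By Lemma 1, $\omega_n=o(m_n\sigma_n)$, so both numbers are positive. Write them as $\tilde m$ and $\tilde m\tilde\sigma$. Then
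$$\tilde m\simeq m_n,\qquad\tilde\sigma=\sigma_n+O(N_1(\sigma_n)).\tag{11}$$

The function $Tx_n=\tilde m(b_1-\tilde\sigma b_2)$ is nonnegative where $b_2\le0$. Where $b_2>0$, its negative part is $\tilde mb_2(\tilde\sigma-s)^+$. Applying $\gamma_nT^*$ gives
$$D_n=\gamma_n\tilde mN_1(\tilde\sigma)\bigl((\tilde\sigma-\Delta_\nu(\tilde\sigma))a_1-a_2\bigr).$$
Set $\eta_n=\gamma_n\tilde mN_1(\tilde\sigma)$ and $\delta_n=\Delta_\nu(\tilde\sigma)+\sigma_n-\tilde\sigma$. Lemma 1 and (11) give (10), and in particular $\delta_n>0$. Also $\delta_n<\sigma_n$, since $\Delta_\nu(\tilde\sigma)<\tilde\sigma$.

Outside $G_\rho$ we have $D_n\le0$, so $x_{n+1}^+$ vanishes there. For small $\rho$,
$$\|x_{n+1}^+-x_n^+\|\le\|D_n\|\le\underline\theta\Lambda\omega_n/2 .$$
The computation that gave (11) now gives $m_{n+1}\simeq m_n$ and $\sigma_{n+1}=\sigma_n+O(N_1(\sigma_n))$. Hence $x_{n+1}^+\neq0$, and $\omega_{n+1}\simeq\omega_n$ by Lemma 1. Finally,
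$$\|x_{n+1}^-\|\le(1-\underline\theta)\|x_n^-\|+\|D_n\|\le(1-\underline\theta/2)\Lambda\omega_n\le\Lambda\omega_{n+1}$$
for small $\rho$. None of the smallness requirements depends on $n$, so the induction closes. ∎

A *profile* is a nonzero element of $H_1$ that equals $a_1\varphi(t)$ on $\{a_1>0\}$ and vanishes elsewhere, where $\varphi\ge0$ is nonincreasing and vanishes on $[\rho,\infty)$. The basic profiles are the *tents*
$$\pi_r=(ra_1-a_2)^+,\qquad0<r\le\rho .$$

**Lemma 11.** *If $\rho$ is small enough and $x_0$ is a profile, then $x_n^+=(x_0+LS_n)^+$ for all $n$.*

*Proof.* Put $z_n=x_0+LS_n$ and suppose that $x_n^+=z_n^+$. Where $z_n>0$, we have $v_n=z_{n+1}$.

By (10), $z_n/a_1$ is a nonincreasing function of $t$ on $\{a_1>0\}$. The number $\sigma_n$ is a weighted mean of $t$ over $\{z_n>0\}$. Hence, where $z_n\le0$, either $a_1\le0$ or $t\ge\sigma_n$. In both cases $D_n\le0$, so $v_n\le0$ and $z_{n+1}\le0$ there. Thus $x_{n+1}^+=z_{n+1}^+$. ∎

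**Lemma 12.** *Let $\rho$ be small enough and let $x_0=\pi_{r_0}$ with $r_0\le\rho$. Then $x_n^+=\beta_n\pi_{r_n}$, where $\beta_n>0$ and $r_n\downarrow0$. Moreover,*
$$\log\frac{\|x_0\|}{\|x_n^+\|}\simeq\int_{r_n}^{r_0}j(r)\,dr\qquad(n\ge1).\tag{12}$$

*Proof.* By (10) and Lemma 11, $x_n^+=\beta_n\pi_{r_n}$, where $\beta_0=1$ and
$$\beta_{n+1}=\beta_n+\eta_n,\qquad\beta_{n+1}r_{n+1}=\beta_nr_n+\eta_n(\sigma_n-\delta_n).$$
In particular $r_n>0$, $m_n=\beta_nM_1(r_n)$ and $\sigma_n=\sigma(r_n)$. Therefore
$$\frac{\eta_n}{\beta_n}\simeq\gamma_nM_1(r_n)N_1(\sigma_n)=o(1),\tag{13}$$
$$r_n-r_{n+1}=\frac{\eta_n}{\beta_{n+1}}\bigl(\Delta_\mu(r_n)+\delta_n\bigr)\simeq\frac{\eta_n}{\beta_n}\bigl(\Delta_\mu(r_n)+\Delta_\nu(\sigma_n)\bigr).\tag{14}$$
The decrement is thus bounded below by a positive continuous function of $r_n\in(0,\rho]$. Hence $r_n\downarrow0$.

Next we show that $j$ is almost constant over one step. Let $r\in[r_{n+1},r_n]$. By (13) and (14), $|r-r_n|=O(M_1(r_n)N_1(\sigma_n))$. Lemma 1 for $\mu$ gives $\Delta_\mu(r)\simeq\Delta_\mu(r_n)$. The numerator and denominator in the formula for $\sigma(r)$ are Lipschitz on $(0,1]$, so $\sigma(r)=\sigma_n+O(N_1(\sigma_n))$. Lemma 1 for $\nu$ gives $\Delta_\nu(\sigma(r))\simeq\Delta_\nu(\sigma_n)$. Thus $j(r)\simeq j(r_n)$, and (14) yields
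$$\int_{r_{n+1}}^{r_n}j(r)\,dr\simeq\frac{\eta_n}{\beta_n}\,\frac{\Delta_\nu(\sigma_n)}{\Delta_\mu(r_n)} .\tag{15}$$
The right side is $o(1)$, by (13) and $M_1=o(\Delta_\mu)$.

Finally, put $E_n=\|x_n^+\|^2=\beta_nm_n\Delta_\mu(r_n)$. The convex function $x\mapsto\|x^+\|^2$ has the $2$-Lipschitz gradient $2x^+$, so
$$0\le E_{n+1}-E_n-2\langle x_n^+,D_n\rangle\le\|D_n\|^2 .$$
By (10) and Lemma 1,
$$\langle x_n^+,D_n\rangle=-\eta_nm_n\delta_n,\qquad\|D_n\|^2=O\bigl(\eta_nm_nN_1(\sigma_n)\bigr)=o(\eta_nm_n\delta_n).$$
Together with (15), this gives $1-E_{n+1}/E_n\simeq2\int_{r_{n+1}}^{r_n}j=o(1)$. Hence $\frac12\log(E_n/E_{n+1})\simeq\int_{r_{n+1}}^{r_n}j$. The terms are positive and the estimate is uniform, so summation proves (12). ∎

**Lemma 13.** *Let $\rho$ be small enough. If a bad point exists, then some tent $\pi_r$ with $r\le\rho$ is bad.*

*Proof.* We restart a bad orbit three times, using Lemma 6. By (5) and (9), every orbit satisfies $x_n^-\to0$ and $x_n^+\rightharpoonup0$.

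*Step 1: there is a nonnegative bad point supported in $G_\rho$.* Take an orbit that does not converge in norm, and let $y=S_n-S_m$ with $m\le n$. Pairing (6) with $a_11_{G_\rho}$ gives
$$0\le y_1\le\bar t\,y_2+c .$$
Here $\bar t\in(0,\rho)$ is the mean of $\mu$ restricted to $[0,\rho)$, and $c$ does not depend on $m,n$. Outside $G_\rho$ we have $a_1\le a_2/\bar t$, so $Ly\le(c/\bar t)a_2$ there. By (7),
$$\|1_{G_\rho^c}x_n^+\|^2\le\langle x_n^+,\,x_0^++(c/\bar t)a_2\rangle\to0 .$$
Hence $1_{G_\rho}x_n^+$ is bad for large $n$.

*Step 2: there is a bad profile.* Take an orbit from the point found in Step 1 that does not converge in norm. Lemma 10 applies to it. Using its increments $D_n$, define
$$\tilde x_0=0,\qquad\tilde x_{n+1}=(\tilde x_n+D_n)+\theta_n(\tilde x_n+D_n)^- .$$
The scalar map $v\mapsto v+\theta_nv^-$ is nondecreasing, $1$-Lipschitz and positively homogeneous. By induction, $0\le x_n-\tilde x_n\le x_0$. By (10), $\tilde x_n^+$ is a profile or zero. Since $0\le x_n^+-\tilde x_n^+\le\min\{x_0,x_n^+\}$, we get
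$$\|x_n^+-\tilde x_n^+\|^2\le\langle x_0,x_n^+\rangle\to0 .$$
Hence $\tilde x_n^+$ is a bad profile for large $n$.

*Step 3: there is a bad tent.* Take an orbit from a bad profile that does not converge in norm. Lemma 11 gives $0\le x_n^+-(LS_n)^+\le\min\{x_0,x_n^+\}$. As in Step 2, $(LS_n)^+$ is bad for large $n$. By (10), it is a positive multiple of a tent $\pi_r$, where $r$ is a weighted mean of the numbers $\sigma_k-\delta_k\in(0,\rho)$. By homogeneity, $\pi_r$ is bad. ∎

**Theorem 14.** *Let $T$ have rank at most two and let Assumption 2 hold.*

*(a) If $T$ has no corner representation, every orbit of Algorithm 3 converges in norm.*

*(b) If $T$ has a corner representation with $J=\infty$, every orbit converges in norm.*

*(c) Suppose that $T$ has a corner representation with $J<\infty$, and let $0<c<1$. For all sufficiently small $r$, every orbit starting at $\pi_r$ satisfies*
$$x_n\rightharpoonup0,\qquad\|x_n\|\ge c\|x_0\|\quad\text{for all }n .$$
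*Moreover, there is a nonempty open set of starting points from which no orbit converges in norm.*

*Proof.* Part (a) follows from Lemmas 8 and 9.

If $J=\infty$, then (12) and $x_n^-\to0$ show that every orbit from a tent $\pi_r$ with $r\le\rho$ tends to $0$ in norm. By Lemma 13 there are no bad points. This proves (b).

If $J<\infty$, then for small $r$ formula (12) gives
$$\|x_n\|\ge\|x_0\|\exp\Bigl(-2\int_0^rj\Bigr)\ge c\|x_0\| .$$
The weak limit is $0$ by (9). By the comparison in the proof of Lemma 6, no orbit starting at distance less than $c\|\pi_r\|/2$ from $\pi_r$ converges in norm. ∎

In particular, the finiteness of $J$ does not depend on the choice of corner representation. We call $T$ *exceptional* if it falls under (c).

**Corollary 15.** *In Algorithm 4, let $T$ have rank at most two and let $\sum(\alpha_n+\epsilon_n)<\infty$.*

*(a) If $T$ is not exceptional, every run converges in norm to a solution of (1).*

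*(b) If $T$ is exceptional, there is a starting point $x_0\ne0$ from which no run with $\sum\epsilon_n<\frac14\|x_0\|\prod_n(1-2\alpha_n)$ converges in norm. This includes all runs from $x_0$ without inertia.*

*Proof.* (a) The orbit obtained from $x_m$ by applying $U_m,U_{m+1},\dots$ converges in norm to a point of $\Gamma$. It stays within $\sum_{n\ge m}\|x_{n+1}-U_nx_n\|$ of the run, and this bound tends to $0$ by Lemma 5(a). So the run is Cauchy, and its limit $x^*$ lies in $\Gamma$.

In the two Tseng steps, $u$ tends to $Tx^*$ and to $x^*$ respectively, and $y-u=\lambda u^--d\to0$. Passing to the limit in $y\in Q(u)$ gives $Tx^*\in Q$ and $x^*\in C$. Since $Bx^*=0$ and $ATx^*=0$, the point $x^*$ solves (1).

(b) Take a tent from Theorem 14(c) with $c=1/2$. Let $x_0$ be a positive multiple of it with $2\|x_0\|\le R_1$. Put $\Pi_n=\prod_{k<n}(1-2\alpha_k)$, so that $\Pi_n\downarrow\Pi>0$, and put $e=\sum\epsilon_k$.

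Let $(\hat x_n)$ be the orbit of $x_0$ under the maps $U_n$ of the run. Lemma 5(b), homogeneity and nonexpansiveness give $\|x_n-\Pi_n\hat x_n\|\le e$. A norm limit of $(x_n)$ would have norm at most $e$, because $\hat x_n\rightharpoonup0$. It would also have norm at least $\Pi\|x_0\|/2-e>e$, which is impossible. ∎

## 5 Examples

**Example 1 (doubling measures and analytic kernels).** Consider a corner representation with $\nu[0,2r]\le D\,\nu[0,r]$ for some constant $D$ and all small $r$. Then
$$N_2(r)\ge\frac{r^2}4\,\nu[0,r/2]\ge\frac{r}{4D}N_1(r).$$
Since $\Delta_\mu(r)+\Delta_\nu(\sigma(r))\le r$, it follows that
$$j(r)\ge\frac1{4D}\Bigl(\frac1{\Delta_\mu(r)}-\frac1r\Bigr)=\frac1{8D}\,\frac{d}{dr}\log\frac{M_2(r)}{r^2}.$$
As $M_2(r)/r^2\le\mu[0,r]\to0$, we obtain $J=\infty$, whatever $\mu$ may be.

Now let $T$ have rank two and a kernel that is real analytic near $[0,1]^2$. In any corner representation, $b_1$ and $b_2$ lie in the range of $T$, so they are analytic. For small $r$, the set $\{b_2>0,\ b_1\le rb_2\}$ consists of finitely many one-sided neighbourhoods of zeros of $b_1$. On each of them $b_1/b_2\asymp d^k$ and $b_2\asymp d^l$, where $d$ is the distance to the zero, $k\ge1$ and $l\ge0$. Each contributes a term of order $r^{(2l+1)/k}$ to $\nu[0,r]$, so $\nu$ is doubling. Thus **no real analytic kernel of rank at most two is exceptional.**

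The next two examples have kernels $K(s,t)=b_2(s)a_1(t)(s-t)$ on $[0,1]^2$, with $a_1,b_2>0$ on $(0,1]$. Taking $a_2=ta_1$ and $b_1=sb_2$ gives a corner representation with $d\mu=a_1^2\,dt$ and $d\nu=b_2^2\,ds$. By (9), $\Gamma=\{0\}$.

A constant density gives $\Delta(r)=2r/3$. Suppose instead that the density is $e^{-\psi}$, and that $\ell=-1/\psi'$ is positive with $\ell,\ell'\to0$ at $0$. Since $(\ell^ke^{-\psi})'=(1+k\ell')\ell^{k-1}e^{-\psi}$, l'Hôpital's rule gives in turn $\nu[0,r]\sim\ell e^{-\psi}$, $N_1\sim\ell^2e^{-\psi}$ and $N_2\sim2\ell^3e^{-\psi}$. The same computation applies to $\mu$. Hence
$$\Delta(r)\sim2\ell(r)\qquad(r\to0).\tag{16}$$

**Example 2 (competing flat weights).** For $p,q\ge0$, consider the $C^\infty$ kernel
$$K(s,t)=(s-t)\exp(-s^{-q}-t^{-p}).$$
By (16) and the constant case, $\Delta_\mu(r)\asymp r^{1+p}$, $\sigma(r)\asymp r$ and $\Delta_\nu(\sigma(r))\asymp r^{1+q}$. Therefore
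$$j(r)\asymp r^{\,q-p-\min\{p,q\}-1},$$
and **the kernel is exceptional exactly when $q>2p$.**

The case $p=0$, $q=1$ is a constant multiple of $e^{-1/s}(s-t)$, and its tents are multiples of $(r-t)^+$. The lower level has only one solution, so the upper level has nothing to select. Nevertheless, by Corollary 15(b), removing the upper-level step can destroy strong convergence.

**Example 3 (critical flatness).** For $\kappa>1$, consider the $C^\infty$ kernel
$$K(s,t)=(s-t)\exp\bigl(-\log^{\kappa}(e/s)\bigr).$$
Here $\Delta_\mu(r)=2r/3$, and (16) gives $\Delta_\nu(r)\asymp r\log^{1-\kappa}(e/r)$. Thus $j(r)\asymp r^{-1}\log^{1-\kappa}(e/r)$, and **the kernel is exceptional exactly when $\kappa>2$.** In particular, vanishing to infinite order at the corner does not by itself cause failure.

## 6 Conclusion

For operators of rank at most two and step sizes in the stated ranges, we have determined when the relaxed CQ iteration for $x\ge0$, $Tx\ge0$ converges in norm from every starting point. The only obstruction is a corner representation with finite loss integral. The same condition decides whether the half-space Tseng method of [1], on its infinite-dimensional example, can do without a nonsummable upper-level step.

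Rank two is used in the planar separation argument of Lemma 9 and in the reduction to a one-parameter family of tents. We have no corresponding test for higher rank, and we have not treated coupling steps beyond the bounds of Section 3.

## References

[1] Rabie, M., Olona, M.A., Ali, Z.I.: A novel approach for the solvability of monotone bilevel framework for split variational inequality problems within Hilbert setting optimization. Research Square preprint (2026). doi:10.21203/rs.3.rs-9263330/v1

[2] Censor, Y., Gibali, A., Reich, S.: Algorithms for the split variational inequality problem. Numer. Algorithms **59**, 301–323 (2012)

[3] Anh, P.K., Anh, T.V., Muu, L.D.: On bilevel split pseudomonotone variational inequality problems with applications. Acta Math. Vietnam. **42**, 413–429 (2017)

[4] Huy, P.V., Van, L.H.M., Hien, N.D., Anh, T.V.: Modified Tseng's extragradient methods with self-adaptive step size for solving bilevel split variational inequality problems. Optimization **71**, 1721–1748 (2022)

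[5] Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)

[6] Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Problems **18**, 441–453 (2002)

[7] Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)

[8] Xu, H.-K.: Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces. Inverse Problems **26**, 105018 (2010)

[9] Bauschke, H.H., Tung, T.T.: A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026)

[10] Bùi, M.N., Luo, H., Wang, X.: The Douglas–Rachford algorithm for normal cones converges only weakly. arXiv:2610.26147 (2026)

[11] Bauschke, H.H., Borwein, J.M.: On the convergence of von Neumann's alternating projection algorithm for two sets. Set-Valued Anal. **1**, 185–212 (1993)

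[12] Borwein, J.M., Sims, B., Tam, M.K.: Norm convergence of realistic projection and reflection methods. arXiv:1312.7323 (2013)

[13] Battistoni, F., Miglierina, E.: A note on the moment problem for codimension greater than 1. arXiv:2412.10162 (2024)

[14] Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)

[15] Lindley, D.V.: The theory of queues with a single server. Proc. Cambridge Philos. Soc. **48**, 277–289 (1952)
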